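# Bootstrapping Demonstrations in Online Learning: When Quality Hurts

Claude

*Autonomous unpublished manuscript*

## Abstract

Informed Thompson sampling warm-starts a bandit learner with demonstrations from a softmax expert. Its regret guarantee concerns exact posterior samples, but its practical version replaces them by a Bayesian bootstrap. We ask *what this replacement costs*, and answer the question for Gaussian multi-armed bandits up to logarithmic factors. With $N\ge2$ demonstrations, a correct prior and a known competence level, the Bayesian regret of the bootstrapped algorithm, maximized over the competence level, is of order $T^{1-2/N}$. For a knowledgeable expert of deliberateness $\beta$, the regret grows like $\beta^{N-2}$ until $\beta=T^{1/N}$. No other fixed distribution of independent weights removes the problem for all numbers of arms. However, bootstrapping only *two* demonstrations per round, and capping $\beta$ in the loss, gives polylogarithmic regret. For fixed numbers of arms and demonstrations, this repaired algorithm is Bayes-optimal up to logarithmic factors.

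## 1 Introduction

A learner that is shown an expert's behavior before it starts acting should benefit, and should benefit more from a better expert. Hao et al. (2023) made this precise for bandits. Their expert has a *knowledgeability* $\lambda$ and a *deliberateness* $\beta$. Their informed Thompson sampling (iTS) algorithm conditions on the expert's demonstrations, and its regret bound improves with the expert's competence.

The posterior in this model is not conjugate, so Hao et al. run a different algorithm in their experiments. In each round it multiplies the log-likelihood of every demonstration by an independent exponential weight, perturbs the rewards and the prior by Gaussian noise, and acts greedily for the minimizer of the resulting convex loss. We call it *bootstrapped iTS*. Each of the two kinds of perturbation gives exact posterior samples in a suitable conjugate model. It is natural to ask whether their combination keeps the guarantees of iTS, and whether it too improves with the expert.

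In general it does neither. The regret is governed by the probability that all the weights are small at once, and this probability decays with the number of demonstrations that enter the loss.

**Contributions.** In the rates below, the number of arms $K$ is fixed and logarithmic factors are omitted.

(i) We prove matching upper and lower bounds for bootstrapped iTS. For fixed $N\ge2$ and $\lambda\ge\beta\ge1$, its Bayesian regret is of order
$$\min\{T,\beta^N\}/\beta^2 .$$
Its worst case over all $(\beta,\lambda)$ is $T^{1-2/N}$. For $N\ge5$ this exceeds the prior-free $\sqrt T$ guarantee of exact Thompson sampling (Russo & Van Roy, 2016). At $N=10$, the dataset size used by Hao et al., it is $T^{4/5}$. When $\beta$ is much larger than $\lambda$, the regret is polylogarithmic, but it stays bounded away from zero however competent the expert is.

(ii) We give a lower bound for every distribution of i.i.d. nonnegative weights. If the weights are almost surely positive, then for every fixed $\beta>0$, a dataset of $O(\log T)$ demonstrations can force regret $T^\gamma$, for any $\gamma<1$.

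(iii) We repair the algorithm by keeping two demonstrations per round and using $\kappa=\min\{\beta,\lambda\}$ in place of $\beta$. The regret becomes polynomial in $K$ and $\log(N+T)$, uniformly in the competence level. For fixed $N$ and $\kappa\ge1$, it is of order $\min\{1,T/\kappa^2\}$, which no policy can improve. Two is the only subsample size with this property.

**Related Work.** We know of no earlier regret bound, upper or lower, for bootstrapped iTS. The algorithm combines the Bayesian and weighted likelihood bootstraps (Rubin, 1981; Newton & Raftery, 1994) with randomized priors (Lu & Van Roy, 2017; Osband et al., 2018). Agnihotri et al. (2024) adapt it to preference data using Bernoulli weights, and their regret theorem also concerns exact sampling.

The closest negative results concern bootstrapping *rewards*. Vaswani et al. (2018) prove near-linear regret for the nonparametric bootstrap by finding a rare history that takes very long to leave. Our under-exploration bounds follow this pattern. Their remedy is to use exponential weights for categorical rewards and additive noise for Gaussian rewards, which are exactly the perturbations studied here. Kveton et al. (2019) and Wan et al. (2023) show that naive bootstraps can have linear regret, and repair them with pseudo-rewards. Phan et al. (2019) show that small errors in posterior sampling can cause linear regret. The failure we find occurs even though the correct prior is randomized, and we determine its exponent.

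Kveton et al. (2020) and Janz et al. (2024) prove $\sqrt T$ bounds for perturbed losses in generalized linear bandits, without demonstrations. Our upper bound borrows the notion of saturated arms from Agrawal & Goyal (2013). It integrates a gap-dependent bound over the prior, as do Lai (1987) and Atsidakou et al. (2023). Using fewer observations is a classical remedy for bootstrap failure (Bickel et al., 1997), though there the subsample size grows with the data.

## 2 Problem Setting

We use the multi-armed model of Hao et al. (2023). There are $K\ge2$ arms with mean rewards $\theta\sim\mathcal N(0,I_K)$. A pull of arm $a$ returns $\theta_a$ plus independent standard Gaussian noise. Write $A^*=\arg\max_a\theta_a$ and $\Delta_a=\theta_{A^*}-\theta_a$.

The expert has deliberateness $\beta\in(0,\infty)$ and knowledgeability $\lambda\in(0,\infty]$. It observes
$$\vartheta=\theta+\xi/\lambda,\qquad \xi\sim\mathcal N(0,I_K)\text{ independent of }\theta .$$
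It then draws $N\ge1$ actions $\bar A_1,\dots,\bar A_N$ independently, choosing $a$ with probability proportional to $e^{\beta\vartheta_a}$. An arm is *demonstrated* if it occurs among these actions.

The learner knows $\beta$ and $\lambda$, sees the expert's actions and their rewards, and plays $A_1,\dots,A_T$. If $T_a$ is the number of online pulls of arm $a$, the Bayesian regret is
$$\mathfrak{BR}_T=\mathbb E\Big[\sum_{a}\Delta_aT_a\Big].$$

We write the $i$-th reward of arm $a$, counting offline rewards first, as $\theta_a+\eta_{a,i}$. The *environment* $\mathcal E$ consists of $\theta$, $\xi$, the expert's actions and all the $\eta_{a,i}$. The symbol $\mathbb P_t$ denotes probability conditional on $\mathcal E$ and on the algorithm's draws before round $t$. Thus $\mathbb P_t$ averages only over fresh perturbations.

## 3 Bootstrapped Informed Thompson Sampling

At the start of a round, let $s_a$ be one plus the number of rewards seen from arm $a$, offline or online. Let $\mu_a$ be the sum of those rewards divided by $s_a$. For an integer $m\ge1$ and a number $b>0$, the algorithm $\mathrm{Boot}(m,b)$ does the following in each round, with fresh and independent randomness.

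1. Draw indices $(i_1,\dots,i_m)$ from a fixed distribution on $[N]^m$, and draw i.i.d. weights $w_1,\dots,w_m\sim\mathrm{Exp}(1)$. Set $W_a=\sum_{l:\bar A_{i_l}=a}w_l$ and $W=\sum_aW_a$.
2. Draw $Z_a\sim\mathcal N(\mu_a,1/s_a)$ for each arm, and draw $\zeta\sim\mathcal N(0,I_K)$.
3. With $\mathcal L(v)=\sum_aW_a\log\sum_je^{b(v_j-v_a)}$, compute the minimizer $(\hat\theta,\hat\xi)$ of
$$F(x,y)=\mathcal L(x+y/\lambda)+\tfrac12\sum_as_a(x_a-Z_a)^2+\tfrac12\|y-\zeta\|_2^2 .$$
4. Play any $A_t\in\arg\max_a\hat\theta_a$.

Our results hold for every distribution of the indices. Bootstrapped iTS is $\mathrm{Boot}(N,\beta)$ with indices $(1,\dots,N)$. To see this, complete the square in the perturbed reward and prior terms of Hao et al. (2023, Section 5.1), and write their variable $\vartheta$ as $x+y/\lambda$. Their loss becomes $2F$ plus a constant.

**Remark 3.1.** Hao et al. also allow an estimated competence level, whereas we supply the true one. They describe the perturbation $\zeta/\lambda$ as a draw from the prior, but print its covariance as $I/\lambda$. We use the prior covariance $I/\lambda^2$. The two readings agree at $\lambda=\infty$, where the $T^{1-2/N}$ lower bound and Theorem 5.5 already apply.

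Let $\hat\vartheta=\hat\theta+\hat\xi/\lambda$, let $\hat p$ be the probability vector with $\hat p_a\propto e^{b\hat\vartheta_a}$, and let $g=-\nabla\mathcal L(\hat\vartheta)$. The first-order conditions are
$$\hat\theta_a=Z_a+\frac{g_a}{s_a},\qquad \hat\xi_a=\zeta_a+\frac{g_a}{\lambda},\qquad g_a=b(W_a-W\hat p_a).\tag{1}$$
In particular, $\sum_ag_a=0$, and $g_a>0$ is possible only if $W_a>0$. Since $W$ has a Gamma$(m,1)$ distribution,
$$\mathbb P(W\le u)\ge\frac{u^m}{e\,m!}\quad(0\le u\le1),\qquad \mathbb P(W\le u)\le u^k\quad(u\ge0,\ 1\le k\le m).\tag{2}$$

## 4 A Regret Analysis Through Optimism

### 4.1 Why the Analysis of Exact iTS Does Not Apply

The information-theoretic analysis needs $A_t$ and $A^*$ to have the same distribution given the data. The following heuristic, which the later proofs make precise, shows how badly this can fail.

Take $\lambda=\infty$ and $b=\beta$. With probability about $1/\beta$, every demonstration chooses an arm whose gap is about $1/\beta$. By (1), an undemonstrated arm can be played only by overcoming a downward force of about $\beta W$. Its first pull therefore needs $W\lesssim1/\beta$, which takes about $\beta^m$ rounds. The resulting Bayesian regret is $\beta^{m-2}$, so $m=2$ is critical.

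### 4.2 A Gap-Dependent Bound

Throughout Section 4 we study $\mathrm{Boot}(m,b)$ with $b\le\beta$. Fix a number $n\ge K+N+T$, and put
$$L=\log n,\qquad r=4\sqrt L,\qquad \delta=1/r .$$
The symbol $\Lambda$ denotes a factor $(2KL)^C$, where $C$ depends only on $m$ and may change between occurrences.

For integers $1\le s\le n$, define
$$y_{a,s}=s^{-1/2}\Big(\theta_a-\sum_{i<s}\eta_{a,i}\Big).$$
This variable is standard Gaussian, and it equals $\sqrt{s_a}(\theta_a-\mu_a)$ whenever $s_a=s$. Let $\mathcal G$ be the event that

- $|y_{a,s}|\le r$ and $|\xi_a|\le r$ for all $a$ and $s\le n$;
- $\max_j\vartheta_j-\vartheta_a\le5L/\beta$ for every demonstrated arm $a$.

This event depends only on $\mathcal E$. On it, all gaps are at most $2r$, because $y_{a,1}=\theta_a$. Let $\mathcal C_t$ be the event that, in round $t$, we have $W\le8mL$ and, for every $a$,
$$\sqrt{s_a}\,|Z_a-\theta_a|\le2r,\qquad|\zeta_a-\xi_a|\le2r.\tag{3}$$

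**Lemma 4.1.** *The event $\mathcal G^c$ contributes at most $4KT/n^2$ to $\mathfrak{BR}_T$. On $\mathcal G$, we have $\mathbb P_t(\mathcal C_t^c)\le(4K+m)n^{-8}$. There is a deterministic $\rho\in[r,\Lambda]$ such that on $\mathcal G\cap\mathcal C_t$, for all $a$,*
$$|\hat\theta_a-\theta_a|\le\rho/\sqrt{s_a},\qquad|g_a|\le\rho\sqrt{s_a}.$$

Appendix A contains the proof. Next we need the optimal arm to look good often enough. The demonstrations couple the arms, but only an arm with positive weight can drag another one down. So it suffices to control the arms in $I_t=\{A^*\}\cup\{a:W_a>0\}$, of which there are at most $m+1$. Let $\mathcal B_t$ be the event that

- $\sqrt{s_a}(Z_a-\theta_a)\in[\delta,2\delta]$ for $a\in I_t$;
- $\zeta_a-\xi_a\in[\delta,2\delta]$ for $a\in I_t\setminus\{A^*\}$, and $\zeta_{A^*}-\xi_{A^*}\in[-2\delta,-\delta]$;
- (3) holds for $a\notin I_t$.

Note that $\mathcal B_t\cap\{W\le1\}\subseteq\mathcal C_t$. We measure how unlucky the environment is by
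$$X=\sum_{I\subseteq[K],\,|I|\le m+1}\ \prod_{a\in I}X_a,\qquad X_a=\exp\Big(\tfrac12\xi_a^2+\tfrac12\max_{s\le n}y_{a,s}^2\Big).$$

**Lemma 4.2.** *On $\mathcal G$, we have $\mathbb P_t(\mathcal B_t\cap\{W\le u\})\ge u^m/(\Lambda X)$ for $0<u\le1$. On $\mathcal G\cap\mathcal B_t\cap\{W\le1\}$, the following hold for $a=A^*$.*

*(a) If $bW\le\delta\sqrt{s_a}/2$, then $\hat\theta_a\ge\theta_a+\delta/(2\sqrt{s_a})$.*

*(b) If $\varepsilon\ge1/n$ and $\varepsilon+\delta/\lambda\ge14L/b$, then $\hat\theta_a\ge\theta_a-\varepsilon$.*

See Appendix B. Part (b) handles the gaps that the expert can resolve, and it does not need small weights. Part (a) handles the remaining gaps. Together they give the next bound, proved in Appendix C.

**Lemma 4.3.** *On $\mathcal G$, every arm $j$ with $\Delta_j\ge4/n$ satisfies*
$$\mathbb E[T_j\mid\mathcal E]\le\Lambda X\left(\frac1{\Delta_j^2}+\min\{T,b^{\max\{m,2\}}\}\ \mathbb I\Big\{\frac{\Delta_j}4+\frac\delta\lambda<\frac{14L}b\Big\}\right).$$

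### 4.3 Competence-Dependent Regret Bound

The factor $X$ can be polynomially large in $n$, and it is correlated with the gaps. On average, however, it costs only a factor $\Lambda$.

**Lemma 4.4.** *For distinct arms $a,j$ and measurable $h\ge0$,*
$$\mathbb E\big[\mathbb I_{\mathcal G}\,X\,h(\theta_a-\theta_j)\big]\le\Lambda\int_{\mathbb R}h(x)\,dx .$$

We prove this in Appendix D. Define the rate
$$f_m(b,T)=\frac{\min\{T,b^m\}}{b^{\min\{m,2\}}}.$$
Appendix E derives the following theorem from the four lemmas.

**Theorem 4.5.** *Let $b\le\beta$ and $n\ge K+N+T$. Then $\mathrm{Boot}(m,b)$ satisfies:*

*(a) $\mathfrak{BR}_T\le\Lambda\big(1+b^{-2}\min\{T,b^{\max\{m,2\}}\}\big)$ for every $\lambda$;*

*(b) $\mathfrak{BR}_T\le\Lambda$ if $b\ge56\lambda\log^{3/2}n$;*

*(c) $\mathfrak{BR}_T\le\Lambda f_m(b,N+T)$ if $1\le b\le\min\{\lambda,n\}$.*

## 5 Matching Lower Bounds and a Repair

### 5.1 Unanimous Demonstrations

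In this subsection, $\beta,\lambda\ge1$ and $\kappa=\min\{\beta,\lambda\}$. The positive constants $c,C$ depend only on $K,N,m$. The lower bounds come from datasets in which the expert always chose the same arm.

**Lemma 5.1.** *Run $\mathrm{Boot}(m,\beta)$. Suppose that all demonstrations and all online actions before round $t$ equal arm $1$, and that $|\mu_1|\le4$. Then:*

*(a) $\mathbb P_t(A_t\ne1)\ge c\beta^{-m}$;*

*(b) $\mathbb P_t(A_t\ne1)\le C\beta^{-m}$ if $\lambda\ge\beta$;*

*(c) $\mathbb P_t(A_t\ne1)\ge c$ if $\log\beta\le\beta/\lambda$.*

The proof is in Appendix F. Part (b) is costly when the expert is wrong, and parts (a) and (c) are costly when the expert is right. Appendix G turns these observations into regret bounds.

**Theorem 5.2.** *For every $T\ge1$:*

*(a) every policy has $\mathfrak{BR}_T\ge c\min\{1,T/\kappa^2\}$;*

*(b) $\mathrm{Boot}(m,\beta)$ has $\mathfrak{BR}_T\ge cf_m(\beta,T)$ if $\lambda\ge\beta$;*

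*(c) $\mathrm{Boot}(m,\beta)$ has $\mathfrak{BR}_T\ge c$ if $\log\beta\le\beta/\lambda$.*

### 5.2 The Effect of Competence

We can now answer the question of the introduction. In the next theorem, $\tilde\Theta$ hides constants and powers of $\log(2\beta T)$, both depending only on $K$ and $N$.

**Theorem 5.3.** *Fix $K\ge2$ and $N\ge1$. Bootstrapped iTS satisfies the following.*

*(a) If $\lambda\ge\beta\ge1$, then $\mathfrak{BR}_T=\tilde\Theta(f_N(\beta,T))$.*

*(b) If $\beta,\lambda\ge1$ and $\beta\ge56\lambda\log^{3/2}(\beta(K+N+T))$, then $\mathfrak{BR}_T=\tilde\Theta(1)$, and $\mathfrak{BR}_T\ge c$.*

*(c) With $\alpha=\max\{0,1-2/N\}$,*
$$c\,T^{\alpha}\le\sup_{\beta,\lambda}\mathfrak{BR}_T\le C\,T^{\alpha}\log^C(3T).$$

*Proof.* For (a) and (b), combine Theorem 5.2 with Theorem 4.5 at $n=\beta(K+N+T)$, and use $f_N(\beta,N+T)\le(N+1)f_N(\beta,T)$. For the upper bound in (c), maximize Theorem 4.5(a) over $b$ with $n=K+N+T$. For the lower bound, take $\beta=T^{1/N}$ and any $\lambda\ge\beta$ in Theorem 5.2(b). ∎

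Thus, for $N\ge3$ and $\lambda\ge\beta$, the regret rate *increases* with the expert's deliberateness over the whole range $1\le\beta\le T^{1/N}$. This is a statement about rates, so it does not conflict with the good performance that Hao et al. report at $T=1000$. The next theorem shows that the increase is caused by the algorithm and can be removed.

**Theorem 5.4.** *Let $\kappa=\min\{\beta,\lambda\}$. There is an absolute constant $C$ such that, for all $K,N,T,\beta,\lambda$, the algorithm $\mathrm{Boot}(2,\kappa)$ satisfies*
$$\mathfrak{BR}_T\le\big(2K\log(K+N+T)\big)^C .$$
*If $\kappa\ge1$, it also satisfies*
$$\mathfrak{BR}_T\le\big(2K\log(\kappa(K+N+T))\big)^C\min\Big\{1,\frac{N+T}{\kappa^2}\Big\}.$$
*For fixed $K$ and $N$, it is therefore Bayes-optimal up to logarithmic factors, simultaneously for all $T$ and all $\beta,\lambda\ge1$.*

*Proof.* Apply parts (a) and (c) of Theorem 4.5 with $m=2$ and $b=\kappa$, and compare with Theorem 5.2(a). ∎

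The repaired algorithm does not need to know $T$, and it still solves one convex program per round. No other subsample size is optimal. Indeed, by Theorem 5.2(b) at $\lambda=\infty$, the choice $m=1$ loses a factor of order $\beta$ at $T=1$. Any $m\ge3$ loses a factor of order $\beta^{m-2}$ once $T\ge\beta^m$.

### 5.3 Other Weight Distributions

One might prefer to keep all the demonstrations and change the distribution of the weights. No fixed choice works for every $K$.

**Theorem 5.5.** *Fix $K\ge2$ and $\beta>0$, and let $\lambda=\infty$. Replace the exponential weights of bootstrapped iTS by i.i.d. copies of a nonnegative random variable $w$ with $q=\mathbb P(w=0)<1$. Let*
$$\gamma<1-\frac{\log(1-1/K)}{\log q},$$
*where the right side is read as $1$ if $q=0$. Then there is a constant $D$ such that, with $N=\lceil D\log T\rceil$ demonstrations, $\mathfrak{BR}_T\ge T^\gamma$ for all large $T$.*

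Appendix H contains the proof. For $K=5$, the threshold for $\gamma$ exceeds $0.67$ with Bernoulli$(1/2)$ weights and $0.77$ with Poisson$(1)$ weights. For every fixed distribution, it tends to $1$ as $K$ grows. On the same instances, $\mathrm{Boot}(2,\kappa)$ has polylogarithmic regret.

## 6 Conclusions and Future Work

Bootstrapping $N\ge2$ demonstrations has worst-case Bayesian regret $T^{1-2/N}$, up to logarithms, even when the model is exactly right. The reason is that overruling a deliberate expert requires all the weights to be small at once. With two weights, this happens just often enough to correct the expert's mistakes without wasting its advice.

Several questions remain. We have not optimized the powers of $K$ and of the logarithm, and our optimality statement treats $N$ as fixed. When $\lambda$ is below $\beta$ by only a logarithmic factor, our bounds for bootstrapped iTS do not match, although its worst case is determined. Our lower bounds apply to linear bandits, which contain the multi-armed case. The upper bounds use the sign structure of (1), and extending them to general action sets is open.

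## References

Agnihotri, A., Jain, R., Ramachandran, D., and Wen, Z. Online bandit learning with offline preference data for improved RLHF. arXiv:2406.09574, 2024.

Agrawal, S. and Goyal, N. Thompson sampling for contextual bandits with linear payoffs. *ICML*, 2013.

Atsidakou, A., Kveton, B., Katariya, S., Caramanis, C., and Sanghavi, S. Finite-time logarithmic Bayes regret upper bounds. *NeurIPS*, 2023.

Bickel, P. J., Götze, F., and van Zwet, W. R. Resampling fewer than $n$ observations: Gains, losses, and remedies for losses. *Statistica Sinica*, 1997.

Hao, B., Jain, R., Lattimore, T., Van Roy, B., and Wen, Z. Leveraging demonstrations to improve online learning: Quality matters. *ICML*, 2023. arXiv:2302.03319.

Janz, D., Liu, S., Ayoub, A., and Szepesvári, C. Exploration via linearly perturbed loss minimisation. *AISTATS*, 2024.

Kveton, B., Szepesvári, C., Vaswani, S., Wen, Z., Lattimore, T., and Ghavamzadeh, M. Garbage in, reward out: Bootstrapping exploration in multi-armed bandits. *ICML*, 2019.

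Kveton, B., Zaheer, M., Szepesvári, C., Li, L., Ghavamzadeh, M., and Boutilier, C. Randomized exploration in generalized linear bandits. *AISTATS*, 2020.

Lai, T. L. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics*, 1987.

Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.

Lu, X. and Van Roy, B. Ensemble sampling. *NeurIPS*, 2017.

Newton, M. A. and Raftery, A. E. Approximate Bayesian inference with the weighted likelihood bootstrap. *Journal of the Royal Statistical Society B*, 1994.

Osband, I., Aslanides, J., and Cassirer, A. Randomized prior functions for deep reinforcement learning. *NeurIPS*, 2018.

Phan, M., Abbasi-Yadkori, Y., and Domke, J. Thompson sampling and approximate inference. *NeurIPS*, 2019.

Robbins, H. and Siegmund, D. Boundary crossing probabilities for the Wiener process and sample sums. *Annals of Mathematical Statistics*, 1970.

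Rubin, D. B. The Bayesian bootstrap. *Annals of Statistics*, 1981.

Russo, D. and Van Roy, B. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 2016.

Vaswani, S., Kveton, B., Wen, Z., Rao, A., Schmidt, M., and Abbasi-Yadkori, Y. New insights into bootstrapping for bandits. arXiv:1805.09793, 2018.

Wan, R., Wei, H., Kveton, B., and Song, R. Multiplier bootstrap-based exploration. *ICML*, 2023.

## A Proof of Lemma 4.1

A standard Gaussian exceeds $r$ in absolute value with probability at most $2n^{-8}$. An arm with $\max_j\vartheta_j-\vartheta_a>5L/\beta$ has probability at most $n^{-5}$ under the expert's policy. Hence
$$\mathbb P(\mathcal G^c)\le2K(n+1)n^{-8}+KNn^{-5}\le5Kn^{-4}.$$
Since $\mathbb E[\max_a\Delta_a^2]\le2K$, Cauchy–Schwarz gives the first claim.

On $\mathcal G$, condition (3) can fail only if $\sqrt{s_a}|Z_a-\mu_a|>r$ or $|\zeta_a|>r$. Also, $W>8mL$ requires some $w_l>8L$. A union bound gives the second claim.

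On $\mathcal G\cap\mathcal C_t$, the assumption $b\le\beta$ gives $\mathcal L(\vartheta)\le W(\log K+5L)$. Therefore
$$F(\theta,\xi)\le8mL(\log K+5L)+4Kr^2=:\rho^2/2 .$$
The function $\mathcal L$ is convex and nonnegative. Strong convexity of $F$ at its minimizer, followed by (1), yields
$$F(\theta,\xi)\ge F(\hat\theta,\hat\xi)+\tfrac12\sum_as_a(\theta_a-\hat\theta_a)^2\ge\tfrac12\sum_a\frac{g_a^2}{s_a}+\tfrac12\sum_as_a(\theta_a-\hat\theta_a)^2 .$$
Both remaining bounds follow. ∎

## B Proof of Lemma 4.2

Let $\varphi$ be the standard Gaussian density, and let $|y|\le r$. Any interval of length $\delta$ inside $[y-2\delta,y+2\delta]$ has Gaussian mass at least
$$\delta\varphi(|y|+2\delta)\ge\delta\varphi(y)e^{-2-2\delta^2}\ge(\delta/25)\,e^{-y^2/2}.$$

Condition on the indices and weights, which determine $I_t$. The variables $\sqrt{s_a}(Z_a-\mu_a)$ and $\zeta_a$ are independent standard Gaussians. For $a\in I_t$, the event $\mathcal B_t$ requires them to lie in such intervals, with $y=y_{a,s_a}$ and $y=\xi_a$ respectively. The conditions for $a\notin I_t$ hold with probability at least $1-4Kn^{-8}\ge1/2$. So the conditional probability of $\mathcal B_t$ is at least $(\delta/25)^{2m+2}/(2X)$. The first claim now follows from (2).

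Let $a=A^*$. Part (a) follows from $\hat\theta_a\ge Z_a-bW/s_a$ and $Z_a\ge\theta_a+\delta/\sqrt{s_a}$.

For (b), put $d=\varepsilon+\delta/\lambda$, and suppose that $\hat\theta_a<\theta_a-\varepsilon$. Since $Z_a\ge\theta_a$, (1) gives $g_a<-\varepsilon$. Hence $\hat\xi_a\le\zeta_a\le\xi_a-\delta$, and so $\hat\vartheta_a\le\vartheta_a-d$.

The coordinates of $g$ sum to zero, so $g_j>0$ for some $j\ne a$. This arm has $W_j>0$, so it is demonstrated and belongs to $I_t$. By (1), $\hat\theta_j\ge Z_j\ge\theta_j$ and $\hat\xi_j\ge\zeta_j\ge\xi_j$. Thus $\hat\vartheta_j\ge\vartheta_j\ge\vartheta_a-5L/b$, and
$$\hat p_a\le e^{b(\hat\vartheta_a-\hat\vartheta_j)}\le n^5e^{-bd}.$$
Using $W\le1$, $xe^{-x/2}\le1$, $d\ge1/n$ and $bd\ge14L$, we obtain
$$\varepsilon<-g_a\le bn^5e^{-bd}\le\frac{n^5}{d}\,e^{-bd/2}\le\frac1n .$$
This contradicts $\varepsilon\ge1/n$. ∎

## C Proof of Lemma 4.3

Condition on an environment in $\mathcal G$. We use the following counting fact twice. Suppose that in each round of a predictable set, a success has $\mathbb P_t$-probability at least $p$, and that at most $M$ successes can occur in total. Summing the conditional probabilities shows that the set has expected size at most $M/p$.

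Put $\varepsilon=\Delta_j/4$ and $S=\rho^2/\varepsilon^2\ge1$. Call an arm $a$ *saturated* if $s_a>S$. Each arm is pulled at most $S$ times while unsaturated. On $\mathcal C_t$, a saturated arm satisfies $|\hat\theta_a-\theta_a|<\varepsilon$. Call a round *early* if no saturated arm has gap at most $2\varepsilon$.

Suppose that round $t$ is not early, that $j$ is saturated, and that $\mathcal C_t$ holds. Then some arm $a$ has
$$\hat\theta_a>\theta_{A^*}-3\varepsilon=\theta_j+\varepsilon>\hat\theta_j,$$
so $j$ is not played. If $Q$ is the number of early rounds, it follows that
$$\mathbb E[T_j\mid\mathcal E]\le S+(4K+m)Tn^{-8}+\mathbb E[Q\mid\mathcal E].\tag{4}$$

*Case 1: $\varepsilon+\delta/\lambda\ge14L/b$.* Consider an early round in which $\mathcal B_t\cap\{W\le1\}$ occurs. Lemma 4.2(b) gives $\hat\theta_{A_t}\ge\theta_{A^*}-\varepsilon$. If $A_t$ were saturated, its gap would be less than $2\varepsilon$, which is impossible in an early round. So an unsaturated arm is pulled. There are at most $KS$ such pulls, and hence $\mathbb E[Q\mid\mathcal E]\le\Lambda XS$.

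*Case 2: $\varepsilon+\delta/\lambda<14L/b$.* In an early round, $A^*$ is unsaturated. So $\sigma\le s_{A^*}<2\sigma$ for some $\sigma\in\{1,2,4,\dots\}$ with $\sigma\le\min\{S,n\}$.

Fix $\sigma$, and let $u=\min\{1,\delta\sqrt\sigma/(2b)\}$. If $\mathcal B_t\cap\{W\le u\}$ occurs in a round with $\sigma\le s_{A^*}<2\sigma$, then Lemmas 4.1 and 4.2(a) give
$$\theta_{A^*}+\frac{\rho}{\sqrt{s_{A_t}}}\ge\hat\theta_{A_t}\ge\hat\theta_{A^*}\ge\theta_{A^*}+\frac{\delta}{\sqrt{8\sigma}} .$$
Hence $s_{A_t}\le8\sigma\rho^2/\delta^2$, which can happen in at most $8K\sigma\rho^2/\delta^2$ rounds. The expected number of rounds with $\sigma\le s_{A^*}<2\sigma$ is therefore at most
$$\Lambda X\sigma\max\{1,b/\sqrt\sigma\}^{m}\le\Lambda X\big(\sigma+b^{\max\{m,2\}}\big).$$
There are at most $1+\log_2n$ values of $\sigma$. Summing over them gives $\mathbb E[Q\mid\mathcal E]\le\Lambda X(S+b^{\max\{m,2\}})$.

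Substituting the two cases into (4), and using $T_j\le T$, proves the lemma. ∎

## D Proof of Lemma 4.4

Let $\bar X_a=X_a\,\mathbb I\{|\xi_a|\le r,\ \max_{s\le n}|y_{a,s}|\le r\}$. We first show that
$$\psi(x):=\varphi(x)\,\mathbb E[\bar X_a\mid\theta_a=x]\le\Lambda\,\mathbb I\{|x|\le r\}.\tag{5}$$
The indicator appears because $y_{a,1}=\theta_a$. The factor involving $\xi_a$ is independent of the rest and has mean $2r/\sqrt{2\pi}\le r$.

For the other factor, we use the method of mixtures (Robbins & Siegmund, 1970). Let $\Gamma$ consist of $0$ and the numbers $\pm r(1+\delta)^{-i}$ for integers $0\le i\le\lceil\log(r\sqrt n)/\log(1+\delta)\rceil$. Then $|\Gamma|\le\Lambda$. Given $\theta_a=x$, the process
$$M_s=\sum_{v\in\Gamma}\exp\big(v\sqrt s\,y_{a,s}-v^2s/2\big)$$
is a nonnegative martingale with $M_1\le|\Gamma|e^{x^2/2}$.

We claim that $e^{y^2/2}\le\sqrt e\,M_s$ whenever $s\le n$ and $y=y_{a,s}$ satisfies $|y|\le r$. If $|y|\le1$, the term $v=0$ suffices. Otherwise $|y|/\sqrt s\in[n^{-1/2},r]$, so some $v\in\Gamma$ has $|v\sqrt s-y|\le\delta|y|\le1$. Its exponent is $y^2/2-(v\sqrt s-y)^2/2\ge y^2/2-1/2$, which proves the claim.

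Let $U=\max_{s\le n}e^{y_{a,s}^2/2}\cdot\mathbb I\{\max_{s\le n}|y_{a,s}|\le r\}$, so that $U\le n^8$. The maximal inequality for nonnegative martingales gives
$$\mathbb P(U>u\mid\theta_a=x)\le\sqrt e\,|\Gamma|e^{x^2/2}/u .$$
Integrating over $u\in[1,n^8]$ yields $\mathbb E[U\mid\theta_a=x]\le\Lambda e^{x^2/2}$. This proves (5).

The triples $(\theta_i,\xi_i,\eta_{i,\cdot})$ are independent across arms. For $|I|\le m+1$, we therefore have
$$\mathbb E\Big[\mathbb I_{\mathcal G}\,h(\theta_a-\theta_j)\prod_{i\in I}X_i\Big]\le\int h(x_a-x_j)\prod_{i\in I}\psi(x_i)\prod_{i\notin I}\varphi(x_i)\,dx .$$
Integrating over $x_j$ first gives a factor of at most $\Lambda\int h$. Each remaining $\varphi$ integrates to $1$, and each of the at most $m+1$ remaining factors $\psi$ integrates to at most $\Lambda$. Summing over the at most $(K+1)^{m+1}$ sets $I$ completes the proof. ∎

## E Proof of Theorem 4.5

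**Parts (a) and (b).** Arms with gap below $4/n$ contribute at most $4$, and $\mathcal G^c$ contributes at most $4K$. By Lemma 4.3, the rest is at most $\Lambda\sum_{a\ne j}\mathbb E[\mathbb I_{\mathcal G}Xh(\theta_a-\theta_j)]$, where the sum is over ordered pairs and
$$h(x)=\frac{\mathbb I\{4/n\le x\le2r\}}{x}+x\min\{T,b^{\max\{m,2\}}\}\,\mathbb I\{0\le x\le56L/b\}.$$
Lemma 4.4 gives (a). Under the hypothesis of (b), we have $\delta/\lambda\ge14L/b$. The indicator in Lemma 4.3 then vanishes, so the second term of $h$ can be dropped.

**Part (c).** Let $k=\min\{m,2\}$, and define
$$\Lambda_0=2\rho^2K^2\,\mathbb E\big[e^{4\|\zeta\|_\infty+4}\big].$$
Since $\mathbb E[e^{4\|\zeta\|_\infty}]\le2Ke^8$, we have $\Lambda_0\le\Lambda$.

If $N+T>b^k/\Lambda_0$, then $f_m(b,N+T)\ge1/\Lambda_0$. Also, $b^{-2}\min\{T,b^{\max\{m,2\}}\}\le\max\{1,f_m(b,N+T)\}$. So (c) follows from (a).

Suppose now that $N+T\le b^k/\Lambda_0$. It suffices to show that $\mathfrak{BR}_T\le\Lambda T/b^k$. Since $n\ge b$, the event $\mathcal G^c$ contributes at most $4KT/b^2$. On $\mathcal G$, we treat two kinds of arms separately.

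*Demonstrated arms.* Such an arm has gap at most $5L/\beta+2r/\lambda\le13L/b$. Each difference $\theta_a-\theta_j$ with $a\ne j$ has density at most $1$. These arms therefore contribute at most $TK^2(13L/b)^2$.

*Undemonstrated arms.* Suppose that such an arm $j$ is played and that $\mathcal C_t$ holds. Lemma 4.1 gives $\|g\|_\infty\le\rho\sqrt{N+T}\le b$. Since $\hat\theta_j$ is maximal and $b\le\lambda$, every arm $a$ satisfies
$$b(\hat\vartheta_a-\hat\vartheta_j)\le\frac b\lambda(\zeta_a-\zeta_j)+\frac b{\lambda^2}(g_a-g_j)\le2\|\zeta\|_\infty+2 .$$
Hence $\hat p_j\ge e^{-2\|\zeta\|_\infty-2}/K$. Because $bW\hat p_j=|g_j|\le\rho\sqrt{s_j}$, we must have
$$W\le K\rho\sqrt{s_j}\,e^{2\|\zeta\|_\infty+2}/b .$$
The variables $W$ and $\zeta$ are independent, so (2) gives
$$\mathbb P_t(A_t=j,\ \mathcal C_t)\le\frac{\Lambda_0s_j}{2b^k}.$$
Let $x=\Lambda_0T/(2b^k)\le1/2$. Summing over $t$ and using $s_j\le1+T_j$, we get
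$$\mathbb E[T_j\mid\mathcal E]\le x\big(1+\mathbb E[T_j\mid\mathcal E]\big)+(4K+m)Tn^{-8}.$$
Thus $\mathbb E[T_j\mid\mathcal E]\le\Lambda T/b^k$. Multiplying by $\Delta_j\le2r$ and summing over $j$ finishes the proof. ∎

## F Proof of Lemma 5.1

Under the hypotheses, every arm $a\ge2$ has $s_a=1$, $Z_a\sim\mathcal N(0,1)$ and $g_a=-\beta W\hat p_a\le0$. Also, $g_1=\sum_{a\ge2}|g_a|$.

**Parts (a) and (c).** The event $Z_2>Z_1+K$ has probability at least $c$. If it occurs and $|g_a|\le1$ for all $a\ge2$, then
$$\hat\theta_2\ge Z_2-1>Z_1+K-1\ge\hat\theta_1,\tag{6}$$
so arm $1$ is not played. The bound on the $g_a$ holds whenever $W\le1/\beta$. With (2), this proves (a).

For (c), suppose that $Z_2>Z_1+K$, that $W\le1$, and that $\zeta_1\ge\zeta_a+1$ for all $a\ge2$. This has probability at least $c$. If arm $1$ were played, (1) would give $\hat\vartheta_1-\hat\vartheta_a\ge1/\lambda$ for all $a\ge2$. Then $|g_a|\le\beta e^{-\beta/\lambda}\le1$, and (6) gives a contradiction.

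**Part (b).** Put $Y=2\|Z\|_\infty+2\|\zeta\|_\infty$. Suppose that an arm $a\ge2$ is played, and let $j$ maximize $\hat\vartheta_j$ over $j\ge2$. Then $|g_j|=\max_{i\ge2}|g_i|$, and in particular $g_j\le g_a$. Using $\hat\theta_a\ge\hat\theta_1\ge Z_1$, we obtain
$$\hat\theta_j=\hat\vartheta_j-\frac{\zeta_j}\lambda-\frac{g_j}{\lambda^2}\ \ge\ \hat\vartheta_a-\frac{\zeta_j}\lambda-\frac{g_a}{\lambda^2}=\hat\theta_a+\frac{\zeta_a-\zeta_j}\lambda\ \ge\ Z_1-2\|\zeta\|_\infty .$$
Hence $|g_j|=Z_j-\hat\theta_j\le Y$, and so $g_1-g_a\le KY$. Since $\lambda\ge\beta\ge1$,
$$\beta(\hat\vartheta_1-\hat\vartheta_j)\le\beta(\hat\vartheta_1-\hat\vartheta_a)\le\frac\beta\lambda(\zeta_1-\zeta_a)+\frac\beta{\lambda^2}(g_1-g_a)\le(K+1)Y .$$
It follows that $\hat p_j\ge e^{-(K+1)Y}/K$. Together with $\beta W\hat p_j=|g_j|\le Y$, this gives
$$W\le KYe^{(K+1)Y}/\beta .$$
The variable $Y$ is independent of $W$. The coordinates of $Z$ and $\zeta$ are Gaussian with means in $[-4,4]$ and variances at most $1$, so the $m$-th moment of $KYe^{(K+1)Y}$ is at most $C$. Now (2) gives $\mathbb P_t(A_t\ne1)\le C\beta^{-m}$. ∎

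## G Proof of Theorem 5.2

Let $\mathcal U$ be the event that all demonstrations equal arm $1$. Suppose that $\Delta_1\le2/\kappa$. If $\xi_1\ge\xi_a+2$ for all $a\ge2$, then
$$\beta(\vartheta_a-\vartheta_1)\le2\beta(1/\kappa-1/\lambda)\le2,$$
so the expert chooses arm $1$ with probability at least $1/(Ke^2)$. Therefore
$$\mathbb P(\mathcal U\mid\theta)\ge c\qquad\text{whenever }\Delta_1\le2/\kappa.\tag{7}$$

Let $\mathcal T$ be the event that $|\sum_{i\le l}\eta_{a,i}|\le3l$ for all $a$ and all $l\ge1$. It is independent of $\theta$ and of the expert's actions, and
$$\mathbb P(\mathcal T)\ge\Big(1-2\sum_{l\ge1}e^{-9l/2}\Big)^K\ge2^{-K}.$$
On $\mathcal T$, we always have $|\mu_a|\le|\theta_a|+3$. Finally, define
$$\begin{aligned}
\Theta_{\rm far}&=\{\theta_1\in[0,1],\ \theta_a\in[-2,-1]\text{ for }a\ge2\},\\
\Theta_{\rm near}&=\{\theta_1\in[0,1],\ \theta_2-\theta_1\in[1/\kappa,2/\kappa],\ \theta_a\in[-2,-1]\text{ for }a\ge3\}.
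\end{aligned}$$
Their prior masses are at least $c$ and $c/\kappa$ respectively.

**Part (a).** Let $H=\min\{T,\lfloor\kappa^2\rfloor\}$. For $\theta\in\Theta_{\rm near}$, let $\theta'$ be obtained by exchanging the first two coordinates. This map preserves the prior and sends $\Theta_{\rm near}$ to a disjoint set. Both $\theta$ and $\theta'$ satisfy (7).

Let $P$ and $P'$ be the laws of the data up to round $H$, given $\mathcal U$ and given $\theta$ or $\theta'$ respectively. By the chain rule,
$$\mathrm{KL}(P\|P')\le(N+H)(2/\kappa)^2/2\le2N+2 .$$
The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $E$ (Lattimore & Szepesvári, 2020, Theorem 14.2). Hence $P(A_t\ne2)+P'(A_t=2)\ge c$ for every $t\le H$. Each of these errors costs at least $1/\kappa$. Summing over $t$ and integrating over $\Theta_{\rm near}$ gives $\mathfrak{BR}_T\ge cH/\kappa^2$.

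**Part (b) for $m\ge2$.** The event $\{\theta\in\Theta_{\rm near}\}\cap\mathcal U\cap\mathcal T$ has probability at least $c/\beta$. Let $p=C\beta^{-m}$ be the bound of Lemma 5.1(b). If $p>1/2$, then $\beta$ and $f_m(\beta,T)$ are bounded by constants, and (a) suffices.

Otherwise, let $H=\min\{T,\lfloor1/(2p)\rfloor\}\ge c\min\{T,\beta^m\}$. On the event above, take a union bound over the first round in which another arm is played. It shows that arm $1$ is played in all of the first $H$ rounds with probability at least $1/2$. Each such round costs at least $1/\beta$, so $\mathfrak{BR}_T\ge cH/\beta^2$.

**Part (b) for $m=1$, and part (c).** The event $\{\theta\in\Theta_{\rm far}\}\cap\mathcal U\cap\mathcal T$ has probability at least $c$. On it, a pull of any arm other than $1$ costs at least $1$. By Lemma 5.1(a) with $m=1$, such a pull occurs with probability at least $1-(1-c/\beta)^T$, which is at least a constant times $\min\{1,T/\beta\}$. Under the hypothesis of (c), Lemma 5.1(c) shows that such a pull occurs in the first round with probability at least $c$. ∎

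## H Proof of Theorem 5.5

Constants in this proof may depend on $K$, $\beta$, $\gamma$ and the law of $w$. Equation (1) holds for any nonnegative weights. Choose $q_1\in(q,1)$ such that
$$\gamma<\gamma_1:=1-\frac{\log(1-1/K)}{\log q_1}.$$
Since $\mathbb E[e^{-uw}]\to q$ as $u\to\infty$, we can fix $u>0$ with $q_2:=\mathbb E[e^{-uw}]<q_1$. Take $N=\lceil\log T/\log(1/q_1)\rceil$, with $T$ large.

Consider the set where $\theta_1\in[2/N,3/N]$ and $\theta_a\in[0,1/N]$ for all $a\ge2$. Its prior mass is at least $cN^{-K}$. On it, the expert chooses arm $1$ with probability at most $e^{3\beta/N}/K$. Arm $1$ is therefore undemonstrated with probability at least
$$\big(1-e^{3\beta/N}/K\big)^N\ge c(1-1/K)^N\ge c'\,T^{\gamma_1-1}.$$
Condition on an environment in which these events and the event $\mathcal T$ of Appendix G all hold. Then $|\mu_a|\le4$ for all arms in all rounds.

Suppose that arm $1$ is played for the first time in round $t$. Then $s_1=1$, and $\hat p_1\ge1/K$ because $\hat\vartheta=\hat\theta$. Hence $\hat\theta_1\le Z_1-\beta W/K$. Some arm $a\ge2$ has $g_a\ge0$, and therefore $\hat\theta_a\ge Z_a$. It follows that $W\le2K\|Z\|_\infty/\beta$.

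By independence of $W$ and $Z$, and by Markov's inequality, this event has $\mathbb P_t$-probability at most
$$\mathbb E_t\big[e^{2uK\|Z\|_\infty/\beta}\big]\,\mathbb E\big[e^{-uW}\big]\le Cq_2^N .$$
The probability that arm $1$ is played within $T$ rounds is thus at most $CTq_2^N\le C(q_2/q_1)^N$, which tends to zero. If it is never played, the regret is at least $T/N$. Altogether,
$$\mathfrak{BR}_T\ge cN^{-K-1}T^{\gamma_1}\ge T^\gamma$$
for all large $T$. ∎
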